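# The Critical Exponent of the ℓp Minimum Aperture Simplicial Cone, and Finite Projective Planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The aperture of a simplicial cone is the absolute determinant of its edge vectors divided by the product of their Euclidean norms. We ask which other ℓp norms can be used when the aperture is minimized to separate $n$ non-negative sources. For noiseless determined mixtures there is a critical exponent $p_n$. Below it, locally dominant sources are recovered for every invertible non-negative mixing matrix. Above it, some mixing matrix is never recovered, whatever the sources. We prove that $p_n=2+(4+o(1))/(\sqrt n\log n)$. For $n=q^2+q+1\ge111$ we obtain an explicit lower bound on $p_n$, which is attained if and only if a projective plane of order $q$ exists. These results rest on a strengthening of Hadamard's inequality for real non-negative matrices of order $n\ge111$, whose extremal matrices are the monomial matrices and the incidence matrices of projective planes.

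## I. INTRODUCTION

In Non-negative Blind Source Separation (N-BSS), one observes

$$X=AS,$$

where the mixing matrix $A$ and the source matrix $S$ are unknown and entrywise non-negative. We consider the noiseless determined case, in which $A$ is an invertible $n\times n$ matrix. The data lie in the cone generated by the columns of $A$, and geometrical methods estimate $A$ by the smallest simplicial cone around the data.

These methods measure size by a determinant, so the edges of the cone must be normalized. Two choices have been studied. With unit ℓ1 norms one obtains a minimum-volume criterion, whose identifiability is well understood [2], [3]. With unit Euclidean norms one obtains the determinant criterion of [4] and the Minimum Aperture Simplicial Cone (MASC) of Ouedraogo, Souloumiac, Jaïdane and Jutten [1]. The latter method relies on the fact that enlarging a non-negative cone cannot decrease its aperture [1, Theorem 3].

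This paper determines how far the norm can be changed before that fact fails. The question reduces to finding the exponents $p$ for which

$$|\det U|\le\prod_{j=1}^n\|u_j\|_p\tag{1}$$

holds for all non-negative $n\times n$ matrices $U$ with columns $u_j$. For $p=2$ this is Hadamard's inequality. If signs are allowed, the columns $(1,1)$ and $(1,-1)$ rule out every $p>2$. Non-negativity allows more.

Two lines of earlier work are close to (1). The first bounds determinants through sums of entries. Ryser [5] treated 0/1 matrices with a given number of ones, and Gasper, Pfoertner and Sigg [6] treated real matrices with a given sum and sum of squares. Bruhn and Rautenbach [7] and Scheinerman [8] improved Ryser's bound for sparse 0/1 matrices, with projective planes as candidate optimizers. The bound of [6] reduces to Hadamard's near the identity, and the other results assume entries equal or close to 0 and 1. In (1), all matrices between the identity and a projective plane must be controlled.

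The second line concerns the analogue of (1) for the permanent. It was studied by Carlen, Lieb and Loss [9] and Samorodnitsky [10], and settled by Bristiel and Caputo [11]. There the competitor of the identity is the all-ones matrix. We have not found the determinant question for non-negative matrices in the literature.

We show that, for $n\ge111$, the competitor of the identity is a finite projective plane whenever one of that size exists. This gives the critical exponent exactly for infinitely many $n$, and asymptotically for all $n$. In particular, $p=2$ is the largest exponent that works for every number of sources.

Section II defines the critical exponent and relates it to separation. Section III states the main results, and Section IV proves the underlying inequality. Section V concludes. Three technical lemmas are proved in the appendices.

## II. GEOMETRICAL FOUNDATIONS OF THE ℓp APERTURE

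### A. Definitions

Unless stated otherwise, $U,V,W$ are invertible non-negative $n\times n$ matrices, with $n\ge2$. We write $\mathrm{Span}^+(U)=\{Uy:y\ge0\}$. A matrix is *monomial* if it has exactly one non-zero entry in each row and column. The sources are *locally dominant* if every coordinate vector is a positive multiple of a column of $S$. Logarithms are natural.

**Definition 1: p-Aperture.** For $1\le p\le\infty$,

$$\mathcal A_p(U)=\frac{|\det U|}{\|u_1\|_p\cdots\|u_n\|_p}.$$

A *p-MASC* is a cone $\mathrm{Span}^+(W)$ that minimizes $\mathcal A_p(W)$ subject to $W\ge0$ and $W^{-1}X\ge0$.

**Definition 2: Critical Exponent.**

$$p_n=\sup\{p\ge1:\ \mathcal A_p(U)\le1\text{ for all }U\}.$$

*Remarks:*

- $\mathcal A_p(U)$ depends only on $\mathrm{Span}^+(U)$, and $\mathcal A_2$ is the aperture of [1].
- For monomial $U$, $\mathcal A_p(U)=1$. For any other $U$, $\mathcal A_p(U)$ is strictly increasing in $p$.
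- By continuity, (1) holds exactly when $p\le p_n$. Hadamard's inequality gives $p_n\ge2$.
- Adding a $1\times1$ diagonal block to $U$ shows that $p_{n+1}\le p_n$.

### B. The critical exponent and N-BSS

**Theorem 1:**

1. If $p\le p_n$, then $\mathrm{Span}^+(U)\subseteq\mathrm{Span}^+(V)$ implies $\mathcal A_p(U)\le\mathcal A_p(V)$.
2. If $p<p_n$, then $\mathrm{Span}^+(A)$ is the unique p-MASC for every $A$ and all locally dominant sources.
3. If $p>p_n$, there is an $A$ with positive entries such that $\mathrm{Span}^+(A)$ is not a p-MASC for any $S\ge0$.

*Proof:* Scale the columns of $V$ to unit ℓp norm and write $U=VM$ with $M\ge0$. For $m\ge0$ and finite $p$,

$$\|Vm\|_p^p=\sum_i\Big(\sum_l v_{il}m_l\Big)^p\ge\sum_{i,l}v_{il}^pm_l^p=\|m\|_p^p.$$

Letting $p$ grow gives the same inequality between norms for $p=\infty$. Therefore

$$\mathcal A_p(U)\le\mathcal A_p(V)\,\mathcal A_p(M),$$

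which proves 1).

If the two cones differ, $M$ is not monomial. For $p<p_n$ we then have $\mathcal A_p(M)<\mathcal A_{p_n}(M)\le1$. Under local dominance, every cone containing the data contains $\mathrm{Span}^+(A)$. This proves 2).

If $p>p_n$, choose $A$ with $\mathcal A_p(A)>1$ and perturb it to have positive entries. The positive orthant contains the data and has aperture 1, which proves 3). ∎

## III. CONDITIONS ON THE EXPONENT FOR UNIQUE N-BSS

For $n\ge3$, let $q\ge1$ be the real number such that $n=q^2+q+1$. Set

$$k=q+1,\qquad N=n-1=qk,\qquad \Delta=k\,q^{N/2},\qquad \pi_n=\frac{n\log k}{\log\Delta}.$$

### A. Necessary condition

An *incidence matrix of a projective plane of order $q$* is an $n\times n$ 0/1 matrix with $k$ ones in each row and column, in which any two columns have exactly one 1 in common. The same then holds for any two rows. Such a matrix exists when $q$ is a prime power. We also allow $q=1$, the triangle.

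**Proposition 1:** If a projective plane of order $q$ exists, then $p_n\le\pi_n$.

*Proof:* Its incidence matrix $B$ satisfies $B^TB=qI+\mathbf 1\mathbf 1^T$, so $|\det B|=\Delta$. Hence $\mathcal A_p(B)=\Delta k^{-n/p}$, which exceeds 1 for $p>\pi_n$. ∎

### B. Sufficient condition

**Theorem 2:** Let $n\ge111$ and $1\le p\le2q/(q-1)$. Every invertible non-negative $n\times n$ matrix $U$ satisfies

$$|\det U|\le\max\{1,\ \Delta k^{-n/p}\}\prod_{j=1}^n\|u_j\|_p .\tag{2}$$

Equality holds in exactly two cases:

1. $p\le\pi_n$ and $U$ is monomial;
2. $p\ge\pi_n$ and $U$ is, up to scaling of its columns, an incidence matrix of a projective plane of order $q$.

*Proof:* See Section IV, where it is also shown that $2<\pi_n<2q/(q-1)$. ∎

### C. Value of the critical exponent

**Theorem 3:**

1. $p_2=\infty$ and $p_3=3$.
2. For $n\ge111$, $p_n\ge\pi_n$. Equality holds if and only if $q$ is an integer and a projective plane of order $q$ exists.
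3. As $n\to\infty$,
$$p_n=2+\frac{4+o(1)}{\sqrt n\,\log n}.$$

*Proof:* 1) For $n=2$, $|\det U|\le\max(u_{11}u_{22},u_{12}u_{21})$, which gives (1) with $p=\infty$.

For $n=3$, the determinant is the difference of two non-negative sums of three products. Each sum uses every entry once, so Hölder's inequality bounds it by $\prod_j\|u_j\|_3$. Thus $p_3\ge3$, and Proposition 1 gives $p_3\le\pi_3=3$.

2) Theorem 2 gives $p_n\ge\pi_n$, and Proposition 1 gives equality if a plane exists. Suppose that none exists. Consider the non-negative matrices with unit Euclidean columns whose parameter $t$, defined in (5) below, is at least $0.1$. Singular matrices are included, with aperture 0.

This set is compact, and $\mathcal A_{\pi_n}<1$ on it by Theorem 2. Hence $\mathcal A_p<1$ on it for some $p>\pi_n$. If $p$ is close enough to $\pi_n$, Lemma 3 and (4) cover the matrices with $t\le0.1$. So $p_n>\pi_n$.

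3) Equations (3) and (4) below give $1-2/\pi_n\sim1/(q\log q)$, that is, $\pi_n-2\sim4/(\sqrt n\log n)$. Let $q'$ be the largest prime not exceeding $q$, and let $n'=q'^2+q'+1$. Then

$$\pi_n\le p_n\le p_{n'}\le\pi_{n'},$$

and $n'/n\to1$ by the prime number theorem. ∎

We can also describe what happens at the critical exponent itself.

**Corollary 1:** Suppose that a projective plane of order $q\ge10$ exists. Let $p=p_n$ and let the sources be locally dominant. Then $\mathrm{Span}^+(A)$ is the unique p-MASC, unless $A$ is a column-scaled incidence matrix of a plane of order $q$. In that case the positive orthant is the only other p-MASC.

*Proof:* By Theorem 1, $\mathrm{Span}^+(A)$ is a p-MASC. Let $\mathrm{Span}^+(V)$ be another one, and write $A=VM$ as in the proof of that theorem. Then $\mathcal A_p(M)=1$, and $\|Vm_j\|_p=\|m_j\|_p$ for all $j$.

By Theorem 2, $M$ is a column-scaled incidence matrix. Since $p>1$, the columns of $V$ indexed by the support of any $m_j$ have disjoint supports. Every pair of indices lies in such a support, so $V$ is a permutation matrix. Conversely, the orthant ties with any incidence matrix, since both have aperture 1. ∎

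*Remarks:*

- For example, $p_{133}=133\log12/\log(12\cdot11^{66})\approx2.056$.
- There is no plane of order 10 [12], so $p_{111}>\pi_{111}>2.062$. Hence $p_n>2.062$ for all $n\le111$.
- The equality $p_{157}=\pi_{157}$ is equivalent to the existence of a plane of order 12.
- Normalizing each edge by its largest entry ($p=\infty$) already fails for three sources.

## IV. A HADAMARD INEQUALITY FOR NON-NEGATIVE MATRICES

In this section and in the appendices, $n\ge111$. Thus $q\ge10$, $k\ge11$ and $N\ge110$. The idea is to compare two effects of spreading out the columns. Their ℓp norms decrease, by an amount controlled by an entropy. They also overlap more, which lowers the determinant.

### A. Notation

Put $\gamma=1-2/p$, and define

$$D(t)=-\log(1+t)-N\log(1-t/N),\qquad D'(t)=\frac{nt}{(1+t)(N-t)},$$

for $0\le t<N$. Since $D(q)=n\log k-2\log\Delta$, we have

$$\gamma_n:=1-\frac2{\pi_n}=\frac{D(q)}{n\log k},\qquad 2\log(\Delta k^{-n/p})=n\gamma\log k-D(q).\tag{3}$$

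Also $D(q)=N\log(1+1/q)-\log k$, and $1/k\le\log(1+1/q)\le(1/q+1/k)/2$. Hence

$$q-\log k\le D(q)\le q-1.8,\qquad 0<\gamma_n<\frac1{k\log k}<\frac1q.\tag{4}$$

The condition $p\le2q/(q-1)$ is the same as $\gamma\le1/q$.

Scale the columns of $U$ to unit Euclidean norm, and let $G=U^TU$. Define $t\ge0$, $L$ and $H$ by

$$\|G-I\|_F^2=\frac{nt^2}{N},\qquad L=\sqrt{1+t},\qquad H=\frac1n\sum_{i,j}u_{ij}^2\log\frac1{u_{ij}^2},\tag{5}$$

where zero entries contribute 0 to $H$. We have $t=0$ exactly when $U$ is monomial. Moreover $t<N$, because $\operatorname{tr}G^2<(\operatorname{tr}G)^2=n^2$.

### B. Spectral and entropy bounds

Part (a) of the next lemma is the classical bound on a product with given mean and variance, which goes back to Cohn [13].

**Lemma 1:**

(a) $\log\det G\le-D(t)$.

(b) $1-\frac1n\sum u_{ij}^4\le t^2/N$.

(c) $\frac1n\sum u_{ij}\le L$.

(d) $H\le\log(1+t)$, and equality forces every non-zero entry of $U$ to equal $1/L$.

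*Proof:* We may assume $t>0$. The eigenvalues of $G$ have mean 1. If one of them is $1+x$, the Cauchy–Schwarz inequality applied to the others gives $\|G-I\|_F^2\ge nx^2/N$. So all eigenvalues are at most $1+t$. This proves (c), since $\frac1n\mathbf 1^TU\mathbf 1$ is at most the operator norm of $U$.

Let $Q$ be the quadratic that interpolates $\log$ at $1+t$ and, together with its derivative, at $1-t/N$. The third derivative of $\log$ is positive, so $\log\le Q$ on $(0,1+t]$. The spectrum of $G$ has the same sum and sum of squares as the list consisting of $1+t$ and $N$ copies of $1-t/N$. Summing $Q$ over both lists gives (a).

By non-negativity and the Cauchy–Schwarz inequality,

$$\frac{nt^2}N=\sum_{j\ne l}G_{jl}^2\ \ge\ \sum_i\sum_{j\ne l}u_{ij}^2u_{il}^2=\sum_i\Big(\sum_ju_{ij}^2\Big)^2-\sum_{i,j}u_{ij}^4\ \ge\ n-\sum_{i,j}u_{ij}^4.\tag{6}$$

This is (b).

Finally, the weights $u_{ij}^2/n$ sum to 1. Jensen's inequality gives $H\le2\log(\frac1n\sum u_{ij})$, with equality only if the non-zero entries are all equal. Together with (c), this proves (d). ∎

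**Lemma 2:** Let $f(\gamma)=2\log\mathcal A_p(U)$. For $0\le\gamma\le\gamma'<1$,

$$f(\gamma')\le f(\gamma)+nH(\gamma'-\gamma),\qquad f(\gamma)\le n\gamma H-D(t).$$

*Proof:* By Hölder's inequality, $\log\|u_j\|_p$ is convex in $1/p$. So $f$ is concave. Direct computation gives $f(0)=\log\det G$ and $f'(0)=nH$. Both claims follow, the second with Lemma 1(a). ∎

### C. Matrices between the identity and a plane

Incidence matrices of planes have $t=q$. The difficult range is $0<t<q$, where Lemma 1(d) is too weak. The following three lemmas are proved in Appendices A, B and C.

**Lemma 3:** If $0<t\le0.1$ and $0\le\gamma\le1/(k\log k)$, then $\mathcal A_p(U)<1$.

For $R>1$, set

$$\varphi(R)=\frac{R^2}{R+1},\qquad\psi(R)=\frac{2R^2\log R}{R^2-1}.$$

For $0<t\le q$, define $R(t)$ by

$$\varphi(R(t))=\frac N{t(L+1)}.\tag{7}$$

The function $\varphi$ is increasing. Hence $R(t)$ is decreasing, and $R(q)=\sqrt k$.

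**Lemma 4:** If $0<t\le q$, then $H\le t^2\psi(R(t))/N$.

**Lemma 5:** If $0.1\le t<q$, then

$$F(t):=\frac{t^2\psi(R(t))}{N\,D(t)}<\frac{\log k}{D(q)}.$$

### D. Proof of Theorem 2

If $t=0$, then $U$ is monomial and $\mathcal A_p(U)=1$. Two cases remain.

*1) Case $0<t<q$.* We claim that $f(\gamma_n)<0$. For $t\le0.1$ this is Lemma 3. For larger $t$, Lemmas 2, 4 and 5 give

$$f(\gamma_n)\le D(t)\Big(\frac{D(q)}{\log k}F(t)-1\Big)<0.$$

Thus $\mathcal A_p(U)<1$ for $p\le\pi_n$. For $p>\pi_n$, Lemmas 1(d) and 2 give

$$f(\gamma)<n(\gamma-\gamma_n)\log k=2\log(\Delta k^{-n/p}).$$

So (2) is strict in this case.

*2) Case $t\ge q$.* Let $\gamma_n\le\gamma\le1/q$. Lemmas 1(d) and 2 give

$$f(\gamma)\le n\gamma\log(1+t)-D(t).$$

The derivative of the right side in $t$ is $\frac n{1+t}\big(\gamma-\frac t{N-t}\big)$. It is negative for $t>q$, because $q/(N-q)=1/q$. Hence $f(\gamma)\le n\gamma\log k-D(q)$, which is (2) by (3). For $p<\pi_n$ it follows that $\mathcal A_p(U)<\mathcal A_{\pi_n}(U)\le1$.

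Suppose that equality holds in (2) for some $p\ge\pi_n$. Then $t=q$ and $H=\log k$. By Lemma 1(d), every non-zero entry equals $k^{-1/2}$. So $k$ is an integer, and each column has $k$ non-zero entries.

Both ends of (6) now equal $nq/k$. The second inequality in (6) is therefore an equality, so each row has $k$ non-zero entries. The first is also an equality, so the supports of two columns share at most one row. Each column then meets $k(k-1)=n-1$ different columns, that is, all the others. Thus $\sqrt k\,U$ is an incidence matrix of a projective plane.

Conversely, the matrices listed in Theorem 2 give equality, by the computation in Proposition 1. ∎

## V. CONCLUSION

For noiseless determined mixtures of locally dominant sources, the ℓp aperture identifies every mixing matrix when $p<p_n$ and fails for some when $p>p_n$. The critical exponent exceeds 2 for every $n$ and tends to 2 at the rate $4/(\sqrt n\log n)$. For $n\ge111$, it equals $\pi_n$ exactly when a projective plane with $n$ points exists.

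We have not determined $p_n$ for $4\le n\le110$, nor for larger $n$ without a plane. For instance, our results give only $2.062<p_7\le7\log3/\log24\approx2.420$. We expect Theorem 2 to hold for all $n\ge7$, which would make this upper bound exact, but our estimates do not reach that far.

## APPENDIX A: PROOF OF LEMMA 3

The hypothesis gives $2\le p\le2.08$. Since $n<k^2$, we also have $(p-2)\log n=p\gamma\log n\le0.38$. Hence $n^{2-p}\ge0.68$.

Let $\theta_j=1-\max_iu_{ij}^2$. Then $\theta_j\le1-\sum_iu_{ij}^4$, so Lemma 1(b) gives

$$\sum_j\theta_j\le nt^2/N\le0.0101.$$

The maxima of two different columns lie in different rows. Otherwise an off-diagonal entry of $G$ would exceed $0.98$, contradicting $\|G-I\|_F^2\le0.0101$.

After permuting and rescaling the columns, we may therefore replace $U$ by $I+E$, where $E\ge0$ has zero diagonal. Its Frobenius norm $\eta$ satisfies $\eta^2=\sum_j\theta_j/(1-\theta_j)$, so $0<\eta\le0.102$.

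We have $\operatorname{tr}E=0$, $\operatorname{tr}E^2\ge0$, and $|\operatorname{tr}E^m|\le\eta^m$ for $m\ge2$. Consequently,

$$\log\det(I+E)=\sum_{m\ge1}\frac{(-1)^{m+1}}m\operatorname{tr}E^m\le\frac{\eta^3}{3(1-\eta)}\le0.05\,\eta^p.$$

On the other hand, $\log(1+s)\ge0.99s$ for $0\le s\le0.02$. The power mean inequality for the $n^2$ entries of $E$ then gives

$$\sum_j\frac1p\log\Big(1+\sum_ie_{ij}^p\Big)\ge\frac{0.99}p\sum_{i,j}e_{ij}^p\ge\frac{0.99}p\,n^{2-p}\eta^p\ge0.32\,\eta^p.$$

The left side is the logarithm of the product of the ℓp norms of the columns of $I+E$. Hence $\mathcal A_p(U)<1$. ∎

## APPENDIX B: PROOF OF LEMMA 4

Write $R=R(t)$, and define the positive numbers

$$\alpha=\frac{2R^2(R\log R-R+1)}{(R-1)^2(R+2)},\qquad\beta=\frac{2(R^2-1-2\log R)}{(R-1)^2(R+2)}.$$

The function $h(s)=\alpha(1-e^{-2s})+\beta(e^s-1)-2s$ satisfies

$$h(0)=h(\log R)=h'(\log R)=0.$$

Its derivative is strictly convex. It vanishes at $\log R$ and, by Rolle's theorem, at a point of $(0,\log R)$. So $h'$ is successively positive, negative and positive on $s>0$, and $h\ge0$ there. With $x=e^{-s}$, this reads

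$$\log\frac1{x^2}\le\alpha(1-x^2)+\beta\Big(\frac1x-1\Big),\qquad0<x\le1.$$

Apply this to each non-zero $u_{ij}$, multiply by $u_{ij}^2/n$, and sum. By Lemma 1(b), Lemma 1(c) and (7),

$$H\le\alpha\frac{t^2}N+\beta(L-1)=\frac{t^2}N\big(\alpha+\beta\varphi(R)\big).$$

Finally, $h(\log R)=0$ says that $\alpha+\beta\varphi(R)=\psi(R)$. ∎

## APPENDIX C: PROOF OF LEMMA 5

### A. The range $0.1\le t\le1.5$

Here (7) gives $R>28$ and $\varphi(R)\le k^2/(2t)$. Moreover,

$$\psi(R)-2\log\varphi(R)=\frac{2\log R}{R^2-1}+2\log\Big(1+\frac1R\Big)<0.08.$$

We also have $D(t)\ge t-\log(1+t)\ge3t^2/(6+4t)$, where the second inequality follows by comparing derivatives. Therefore

$$NF(t)\le\Big(2+\frac{4t}3\Big)\big(4\log k+0.08-2\log(2t)\big).$$

The second derivative of the right side is $4/t^2-8/(3t)\ge0$. Its maximum is thus at an endpoint, and is at most

$$\max\{8.6\log k+7.1,\ \ 16\log k-8.4\}.$$

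For $k\ge11$, both terms are less than $(k+1.8)\log k$. For the second term, note that $(14.2-k)\log k$ is decreasing and is below $7.7$ at $k=11$. Finally, (4) gives $N/D(q)>k+1.8$. Hence $F(t)<\log k/D(q)$.

### B. The range $1.5\le t<q$

Since $F(q)=\log k/D(q)$, it suffices to show that $F$ is strictly increasing on $[1.5,q]$. Differentiating (7) gives

$$\frac{tF'(t)}{F(t)}=\varepsilon(t)-\kappa(R)\rho(L),\tag{8}$$

where

$$\varepsilon(t)=2-\frac{tD'(t)}{D(t)},\qquad\kappa(R)=\Big(\frac1{\log R}-\frac2{R^2-1}\Big)\frac{R+1}{R+2},\qquad\rho(x)=\frac{3x-1}{2x}.$$

We separate the two terms of (8) by a constant $c$ on each of four intervals. The entries of the table are justified below.

| Interval $[t_0,t_1]$ | Lower bound $R_0$ on $R$ | Upper bound on $\kappa(R)\rho(L)$ | $c$ | Lower bound on $\varepsilon(t_0)$ |
|---|---|---|---|---|
| $[1.5,2]$ | $20$ | $0.381$ | $0.40$ | $0.447$ |
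| $[2,4]$ | $9$ | $0.4992$ | $0.50$ | $0.507$ |
| $[4,7]$ | $4.9$ | $0.614$ | $0.62$ | $0.637$ |
| $[7,q]$ | $\sqrt{11}$ | $0.695$ | $0.70$ | $0.714$ |

*1) Upper bounds on $\kappa(R)\rho(L)$.* We first show that $\kappa(R)\rho(R)$ is decreasing for $R\ge3.3$. Put $s=\log R$ and $g(s)=1/s-2/(e^{2s}-1)$, so that $0<g<1/s$. Since $s/\sinh s$ is decreasing,

$$-\frac{g'}g=\frac{s^{-2}-\sinh^{-2}s}{g}\ge\frac{1-(s/\sinh s)^2}s\ge\frac{0.36}s.$$

The remaining factor of $\kappa(R)\rho(R)$ has logarithmic derivative in $s$ equal to

$$\frac R{(R+1)(R+2)}+\frac1{3R-1}\le\frac1{R+3}+\frac1{2.69R}\le\frac{0.35}s.$$

Here we used $\log R\le0.21(R+3)$ and $\log R\le R/e$. So $\kappa(R)\rho(R)$ is decreasing. Since $\rho$ is increasing, $\kappa$ is decreasing too.

In the first three rows, the bound $R\ge R_0$ follows from

$$\varphi(R)\ge\frac{110}{t_1(1+\sqrt{1+t_1})}\ge\varphi(R_0).$$

The third column is then $\kappa(R_0)\rho(\sqrt{1+t_1})$, rounded up. In the last row, $L\le\sqrt k\le R$, so

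$$\kappa(R)\rho(L)\le\kappa(R)\rho(R)\le\kappa(\sqrt{11})\rho(\sqrt{11})<0.695.$$

*2) Lower bounds on $\varepsilon(t_0)$.* Put $y=t^2/(N-t)$. For $t\le q$ we have $t/N\le1/11$, and hence

$$tD'(t)=\frac{t^2}{1+t}+y,\qquad D(t)\ge t-\log(1+t)+\frac{t^2}{2N}\ge t-\log(1+t)+\frac{5y}{11}.$$

It follows that

$$\varepsilon(t)\ge2-\frac{t^2/(1+t)+y}{t-\log(1+t)+5y/11}.$$

The fraction increases with $y$, because $t^2/(1+t)\le2(t-\log(1+t))$ and $2<11/5$. Substituting $t=t_0$ and the upper bound $t_0^2/(110-t_0)$ for $y$ gives the last column.

*3) Extension to each interval.* We have

$$\frac d{dt}\big[(2-c)D(t)-tD'(t)\big]=D'(t)\Big(\frac t{1+t}-\frac t{N-t}-c\Big).$$

This is positive on $[t_0,q]$, since $t/(N-t)\le1/q\le0.1$ and $t_0/(1+t_0)-0.1>c$ in every row. Thus $\varepsilon(t_0)>c$ implies $\varepsilon(t)>c$ on the whole interval. The right side of (8) is therefore positive on $[1.5,q]$. ∎
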